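# A Projection Method with Recomputed Conjugate Directions for Solving Monotone Variational Inequality Problems in Little Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper proposes a projection method with conjugate directions for solvable variational inequality problems in $\mathbb R^n$ with a continuous monotone mapping. The iterates converge globally to a solution. For every sufficiently small $\varepsilon$, the method comes within $\varepsilon$ of a point with residual at most $\varepsilon$ after $2^{O(n)}\log(1/\varepsilon)$ evaluations, while storing only $O(n)$ numbers of $O(\log(1/\varepsilon))$ bits. No Lipschitz condition or error bound is needed. In the worst case the order of the storage is optimal, and for fixed $n$ so is the order of the number of evaluations. Even for Lipschitz convex minimization, the best high-accuracy bound we know at this storage was $(C\log(1/\varepsilon))^n$. Because of the factor $2^{O(n)}$, the result is theoretical.

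**Keywords**—Variational inequality problems, Projection and contraction methods, Conjugate directions, Linear convergence, Limited memory.

## 1. INTRODUCTION

Given a closed convex set $\Omega\subseteq\mathbb R^n$ and a continuous mapping $F:\Omega\to\mathbb R^n$, the problem VIP$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$(x-x^*)^TF(x^*)\ge0,\qquad\forall x\in\Omega. \tag{1}$$

We write $\Omega^*$ for its solution set; see [2] for background.

Projection and contraction methods rest on a *profitable direction* $g$ and an *error measure* $\varphi\ge0$. The latter vanishes exactly on $\Omega^*$, and

$$(x-x^*)^Tg(x)\ge\varphi(x),\qquad\forall x\in\Omega,\ x^*\in\Omega^*. \tag{2}$$

For monotone problems, Han [1] combined them with the method of shortest residuals:

$$d_k=g(x^k)+\beta_kd_{k-1},\qquad x^{k+1}=P_\Omega\Big[x^k-\frac{\varphi(x^k)}{\|d_k\|^2}d_k\Big]. \tag{3}$$

Here $P_\Omega$ is the projection onto $\Omega$, and $\beta_k\ge0$ minimizes $\|d_k\|$, as in the subgradient method of [3]. The main theorem of [1], Theorem 3.3, says that $\{x^k\}$ converges to a solution if $g$ and $\varphi$ are continuous. The method stores a fixed number of vectors, but it can be slow.

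AN ILLUSTRATIVE EXAMPLE. Take $\Omega=[-1,1]$, $F(x)=g(x)=x^3$, $\varphi(x)=x^6$ and $x^1=1/2$. Then $\beta_k=0$ and $x^{k+1}=x^k-(x^k)^3$ for all $k$. Hence $x^k\sim(2k)^{-1/2}$, and the residual decays only like $k^{-3/2}$.

Later work has supplied rates for methods that store a few vectors. For Lipschitz monotone problems these include an ergodic rate $O(1/k)$ [5], residual rates of order $1/k$ or nearly so by anchoring [6,7], and a parameter-free last-iterate rate $o(1/\sqrt k)$ [8]. Linear rates for such methods use an extra hypothesis, such as an error bound [4]. Cutting-plane methods attain a linear rate without it [9,10], but store on the order of $n^2$ numbers.

Woodworth and Srebro [11] asked how storage and evaluations trade off in convex minimization, a special case of the monotone problem. Lower bounds are given in [12] and, for feasibility problems, in [13]. The closest positive result is due to Blanchard, Zhang and Jaillet [14]. For each $m\in\{1,\dots,n\}$, their method reaches accuracy $\varepsilon$ with

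$$O\Big(\frac{n^2}{m}\log\frac1\varepsilon\Big)\ \text{bits and}\ \ O\Big(\Big(\frac{Cn}{m}\log\frac1\varepsilon\Big)^m\Big)\ \text{evaluations}. \tag{4}$$

Thus a linear rate costs $n^2\log(1/\varepsilon)$ bits, while the optimal storage $n\log(1/\varepsilon)$ costs $(C\log(1/\varepsilon))^n$ evaluations.

We show that both can be had at once. For every solvable continuous monotone problem, our method converges globally. For all small $\varepsilon$, it finds an $\varepsilon$-solution, as defined in Section 2, with

$$O\big(n\log(1/\varepsilon)\big)\ \text{bits and}\ \ 2^{O(n)}\log(1/\varepsilon)\ \text{evaluations}.$$

To our knowledge this is new even for convex minimization. For monotone problems, it adds a linear rate to the conclusion of [1], keeps the storage at $O(n)$ numbers, and requires no continuous $g$ and $\varphi$ to be supplied. We do use monotonicity, so we do not cover nonmonotone problems satisfying (2), or the general feasibility problems of [14].

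The method restarts from one point and one scale. It builds $n$ directions, each almost orthogonal to the vectors sampled along all earlier directions. Monotonicity makes the problem well scaled in the resulting coordinates, so a number of projection steps depending only on $n$ halves the scale. The directions are never stored together. They are recomputed from $n$ step lengths.

Several ingredients have earlier sources. The triangular directions resemble those of Brown's method [15]. Combinations of graph points come from the theory of enlargements [16], and averaged projection steps from [17,10]. The outer loop is an inexact proximal iteration [18]. Recomputing instead of storing, and reducing a slice to a cut in the remaining variables, appear in [14]. The rounding analysis follows the usual backward analysis of Gaussian elimination [19].

Section 2 fixes the definitions and the cost model. Section 3 states the method and proves the main theorem, using a procedure that is constructed in Section 4. Section 5 gives nonasymptotic and lower bounds, and Section 6 concludes. Unless stated otherwise, $F$ is continuous and monotone on $\Omega$, and $\Omega^*\neq\emptyset$.

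## 2. PRELIMINARIES

Let $N_\Omega$ denote the normal cone and put $e(x)=x-P_\Omega[x-F(x)]$. If $v\in F(y)+N_\Omega(y)$, then $y=P_\Omega[y-F(y)+v]$. Since $P_\Omega$ is nonexpansive, $\|e(y)\|\le\|v\|$.

**Definitions.**

(a) $F$ is *monotone* on $\Omega$ if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\Omega$.

(b) A point $x\in\Omega$ is an *$\varepsilon$-solution* if there are $y\in\Omega$ and $v\in F(y)+N_\Omega(y)$ with $\|x-y\|\le\varepsilon$ and $\|v\|\le\varepsilon$.

By monotonicity, an $\varepsilon$-solution has a small gap:

$$F(u)^T(x-u)\le\varepsilon\big(\|F(u)\|+\|x-u\|+\varepsilon\big),\qquad\forall u\in\Omega. \tag{5}$$

Storage is counted in bits, since one exact real number could encode a whole matrix. An *evaluation* is a call of a routine that computes the mapping (8) below at a dyadic point and returns the rounded value. It uses one value of $F$ and two projections onto $\Omega$, and equal inputs give equal outputs. The inside of this routine is treated as an oracle. Every other stored bit is counted.

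At precision level $L\ge n$, a *word* is a binary number with $O(L)$ digits before and after the point. All constants in $O(\cdot)$ are absolute.

We use the following inequalities for the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of square matrices [21, Section 3.3]:

$$\sigma_k(A+A')\le\sigma_k(A)+\|A'\|,\qquad \sigma_k(AA'),\ \sigma_k(A'A)\le\|A'\|\,\sigma_k(A). \tag{6}$$

## 3. METHODS AND CONVERGENCE

For $a\in\Omega$ and $0<\varepsilon<1$, let $B$ be the closed unit ball centered at $a$. Let $J(a,\varepsilon)$ solve VIP$(F+\varepsilon(\cdot-a),\Omega\cap B)$. This solution exists by compactness [2] and is unique by strong monotonicity.

Section 4 constructs Procedure 4.1 and proves the following property (Theorem 4.8).

**(P)** Let $w$ be dyadic with $\operatorname{dist}(w,\Omega)\le1$, let $L\ge n$ be an integer, and put $a=P_\Omega[w]$, $\varepsilon=2^{-L}$. The procedure makes at most $2^{O(n)}L$ evaluations and stores $O(n)$ words besides $w$. It either aborts or returns $w^+$ with $\|w^+-J(a,\varepsilon)\|\le\varepsilon$, where $w^+-w$ is a vector of words. It does not abort if $\|F\|\le1/\varepsilon$ on $\Omega\cap B$.

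**Algorithm 3.1. A Projection Method with Recomputed Conjugate Directions.**

Step 0. Choose a dyadic $w^1$ with $\operatorname{dist}(w^1,\Omega)\le1$. Set $L_1=n$ and $k=1$.

Step 1. The current iterate is $x^k=P_\Omega[w^k]$. Put $\varepsilon_k=2^{-L_k}$ and call Procedure 4.1 with $(w^k,L_k)$.

Step 2. Let $w^{k+1}$ be the point returned. If the call aborts, let $w^{k+1}=w^k$.

Step 3. Set $L_{k+1}=2L_k$ and $k:=k+1$, and go to Step 1.

**Remarks.** No constant of the problem is needed. Put $g_k=x^k-J(x^k,\varepsilon_k)$. The next lemma shows that $g_k$ satisfies (2) at $x^k$ with $\varphi=\|g_k\|^2$. So, up to an error $\varepsilon_k$, a successful iteration is the step (3) with $\beta_k=0$. The conjugate directions are used to compute $g_k$.

**Lemma 3.1.** Let $J=J(a,\varepsilon)$ and $g=a-J$. Then $(a-x^*)^Tg\ge\|g\|^2$ for all $x^*\in\Omega^*$. If $\|g\|<1$, then $\varepsilon g\in F(J)+N_\Omega(J)$.

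**Proof.** Since $\Omega$ meets the interior of $B$, we have $N_{\Omega\cap B}=N_\Omega+N_B$ [20, Corollary 23.8.1]. Hence $\mu g\in F(J)+N_\Omega(J)$ for some $\mu\ge\varepsilon$, with $\mu=\varepsilon$ if $\|g\|<1$. Monotonicity and (1) give $\mu g^T(J-x^*)\ge0$, which is the first assertion. ∎

**Theorem 3.2.** If the $k$th call does not abort, then for every $x^*\in\Omega^*$,

$$\|x^{k+1}-x^*\|\le\big(\|x^k-x^*\|^2-\|g_k\|^2\big)^{1/2}+\varepsilon_k. \tag{7}$$

The sequence $\{x^k\}$ is bounded, and only finitely many calls abort.

**Proof.** Lemma 3.1 gives $\|x^k-g_k-x^*\|^2\le\|x^k-x^*\|^2-\|g_k\|^2$. By (P) and nonexpansivity, $\|x^{k+1}-(x^k-g_k)\|\le\varepsilon_k$. This proves (7).

In every iteration, therefore, $\|x^{k+1}-x^*\|\le\|x^k-x^*\|+\varepsilon_k$. As $\sum\varepsilon_k<\infty$, the sequence is bounded. So $F$ is bounded on the points of $\Omega$ within distance one of it, and (P) excludes an abort for large $k$. ∎

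We can now prove the main result.

**Theorem 3.3.** Suppose that $F$ is continuous and monotone on $\Omega$ and that $\Omega^*\ne\emptyset$. Then Algorithm 3.1 has the following properties.

(a) The sequence $\{x^k\}$ converges to a solution $\bar x$ of (1).

(b) There is $\bar\varepsilon>0$, depending on the problem and on $w^1$, such that the following holds for every $\varepsilon\in(0,\bar\varepsilon]$. After at most $2^{O(n)}\log(1/\varepsilon)$ evaluations, during which $O(n\log(1/\varepsilon))$ bits are stored, the current iterate and all later ones are $\varepsilon$-solutions.

**Proof.** For each $x^*\in\Omega^*$, the distance $\|x^k-x^*\|$ converges, because its increases are summable. Then (7) gives $g_k\to0$. By Lemma 3.1, $x^{k+1}$ is an $\varepsilon_k$-solution for all large $k$, with $y=x^k-g_k$ and $v=\varepsilon_kg_k$. By continuity of $e$, any cluster point $\bar x$ lies in $\Omega^*$. Taking $x^*=\bar x$ proves (a).

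For small $\varepsilon$, let $k$ be the first index with $\varepsilon_k\le\varepsilon$. Then $L_k\le2\log_2(1/\varepsilon)$, and the first $k$ calls make at most $2^{O(n)}(L_1+\dots+L_k)\le2^{O(n)}L_k$ evaluations. They store $O(nL_k)$ bits besides the fixed vector $w^1$. This proves (b). ∎

The rate in (b) concerns the accuracy defined in Section 2, and hence the gap (5) on bounded sets. It passes to other measures under mild conditions.

**Corollary 3.4.** Let $x(N)$ be the current iterate after $N$ evaluations.

(a) If $F$ is Hölder continuous on $\Omega$ near $\bar x$, then $\|e(x(N))\|\to0$ R-linearly in $N$.

(b) If $\operatorname{dist}(y,\Omega^*)\le C\|e(y)\|^\nu$ for $y\in\Omega$ near $\bar x$, with some $C,\nu>0$, then $x(N)\to\bar x$ R-linearly in $N$.

**Proof.** If $x(N)=x^{k+1}$, then $N\le2^{O(n)}L_k$, so $\varepsilon_k$ decays geometrically in $N$. For large $k$, the point $x^{k+1}$ is within $\varepsilon_k$ of some $y\in\Omega$ with $\|e(y)\|\le\varepsilon_k$. This gives (a).

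For (b), note that $\|\bar x-x^*\|\le\|x^{k+1}-x^*\|+\sum_{i>k}\varepsilon_i$ for all $x^*\in\Omega^*$. Hence $\|x^{k+1}-\bar x\|\le2\operatorname{dist}(x^{k+1},\Omega^*)+\varepsilon_k\le2C\varepsilon_k^\nu+3\varepsilon_k$. ∎

## 4. COMPUTING THE PROFITABLE DIRECTION

Fix $w,L,a,\varepsilon,B$ as in (P). In this section $F$ need not be continuous. We use only its monotonicity and a point $z^*\in\Omega\cap B$ such that

$$\big(F(y)-\varepsilon(a-z^*)\big)^T(y-z^*)\ge0,\qquad\forall y\in\Omega\cap B. \tag{$*$}$$

For continuous $F$, the point $z^*=J(a,\varepsilon)$ has this property.

Let $\operatorname{rd}$ denote rounding of each component to a multiple of $2^{-p}$, by a fixed rule with error at most $2^{-p}$. Here $p=C_0L$, and the absolute integer constant $C_0\ge24$ is chosen in Lemma 4.4. Put $\lambda=\varepsilon^{-47}$ and $\theta=\varepsilon^{43}$. The mapping $Q=P_\Omega P_B$ is nonexpansive and takes values in $\Omega\cap B$. Define

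$$T(z)=\operatorname{rd}\big(F(Qz)+\lambda(z-Qz)+\varepsilon(z-a)\big),\qquad D=\{z:\|F(Qz)\|\le1/\varepsilon\}. \tag{8}$$

The procedure aborts as soon as it evaluates $T$ outside $D$. Thus all points evaluated in the arguments below belong to $D$. On $D$ we have $\|T(z)\|\le2^{O(L)}(1+\|z-a\|)$.

**Procedure 4.1.**

Step 0. Set $c=w$, $\delta=4\lambda$ and $t_1=\dots=t_n=1$. Evaluate $T(c\pm e_i)$ for each coordinate vector $e_i$.

Step 1. Update $t_1,\dots,t_n$ by the conjugate direction construction below. These numbers determine a matrix $H$, which is not stored.

Step 2. Compute $\bar y$ by the projection steps below, and set $c:=c+H\bar y$.

Step 3. If $\delta=\varepsilon^{37}$, return $c$. Otherwise halve $\delta$ and go to Step 1.

One pass through Steps 1–3 is called a *cycle*.

TWO CONSEQUENCES OF MONOTONICITY. Let $\mathcal G=\{(z,T(z)):z\in D\}\cup\{(z^*,0)\}$.

**Lemma 4.1.** For $(z,v),(z',v')\in\mathcal G$,

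$$(v-v')^T(z-z')\ge\tfrac\varepsilon2\|z-z'\|^2-\theta. \tag{9}$$

**Proof.** First omit the rounding. The element $(z^*,0)$ fits formula (8) if $F(z^*)$ is replaced by $\varepsilon(a-z^*)$. By $(*)$, this replacement preserves the monotonicity inequality.

Put $\Delta=(z-Qz)-(z'-Qz')$. Nonexpansivity of $Q$ gives $\Delta^T(z-z')\ge\frac12\|\Delta\|^2$. By monotonicity, the $F$-terms contribute at least $-2\|\Delta\|/\varepsilon$. So the left side of (9) is at least

$$\varepsilon\|z-z'\|^2+\tfrac\lambda2\|\Delta\|^2-\tfrac2\varepsilon\|\Delta\|\ge\varepsilon\|z-z'\|^2-2\varepsilon^{45}.$$

Each rounding error has norm at most $\varepsilon^{23}$. Rounding therefore costs at most $2\varepsilon^{23}\|z-z'\|\le\frac\varepsilon2\|z-z'\|^2+2\varepsilon^{45}$. Finally, $4\varepsilon^{45}\le\theta$. ∎

Fix $c$ and $\delta\ge\theta$. A pair $(h,v)$ has *weight $K$ at $(c,\delta)$* if it is a finite sum

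$$(h,v)=\sum_l\pi_l(z_l-c,v_l),\qquad(z_l,v_l)\in\mathcal G,\quad\pi_l\ge0,$$

with

$$\sum_l\pi_l\le K,\qquad\sum_l\pi_lv_l^T(z_l-c)\le K\delta.$$

We then call $h$ *$K$-admissible*. The pair is *$K$-balanced* if $-h$ is also $K$-admissible. Weights add under sums and scale under nonnegative multiples. The pair $(z^*-c,0)$ has weight one.

The next lemma says that $T$ is almost skew-symmetric on balanced pairs.

**Lemma 4.2.** If $(h,v)$ is $K$-balanced and $(h',v')$ is $K'$-balanced, then

$$|v^Th'+v'^Th|\le9KK'\delta.$$

**Proof.** Consider the bilinear form $[(h,v),(h',v')]=v^Th'+v'^Th$. For two single terms, (9) bounds it by $v^Th+v'^Th'+\theta$. Summing shows that it is at most $3KK'\delta$ on any two pairs of weights $K$ and $K'$.

Choose pairs $(-h,\bar v)$ and $(-h',\bar v')$ of weights $K$ and $K'$. The four values of the form between $\{(h,v),(-h,\bar v)\}$ and $\{(h',v'),(-h',\bar v')\}$ sum to

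$$[(0,v+\bar v),(0,v'+\bar v')]=0.$$

Each is at most $3KK'\delta$, so each is at least $-9KK'\delta$. ∎

We shall show that every cycle starts with

$$c-z^*\ \text{is }4^n\text{-admissible at }(c,\delta),\qquad\|c-z^*\|\le\varepsilon^{-42}. \tag{10}$$

Lemmas 4.3–4.6 assume (10).

CONJUGATE DIRECTIONS. Put $q(h)=T(c+h)^Th$, and call $h$ *short* if $q(h)\le\delta$ and $q(-h)\le\delta$.

The *line search* along $u\neq0$ starts from a power of two $t$. It halves $t$ until $tu$ is short, and then doubles $t$ as long as $2tu$ is short. Finally it chooses the sign of $t$ so that $h=tu$ satisfies $q(2h)>\delta$. Let $\rho$ be the largest power of two with $\rho\le\frac12$ and $\rho\,q(2h)\le8\delta$, and put

$$\xi=(1-2\rho)T(c+h)+\rho\,T(c+2h). \tag{11}$$

**Lemma 4.3.** The line search is finite. The pair $(h,\xi)$ is 9-balanced, and

$$\xi^Th\ge\delta/4,\qquad2^{-O(L)}\le\|h\|\le2\sqrt{\delta/\varepsilon},\qquad\|\xi\|\le2^{O(L)}.$$

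**Proof.** Applying (9) to $c\pm h$ gives $q(h)+q(-h)\ge\varepsilon\|h\|^2-\theta/2$. So a short vector satisfies $\|h\|\le2\sqrt{\delta/\varepsilon}$ and $q(h)\ge-3\delta/2$. By the growth bound on $T$, a vector that is not short has norm at least $2^{-O(L)}$. This proves finiteness and the norm bounds.

Since $h=(1-2\rho)h+\rho(2h)$, the pair $(h,\xi)$ has weight 9. The vector $-h$ is 1-admissible.

If $\rho=\frac12$, then $\xi^Th=q(2h)/4>\delta/4$. Otherwise $\rho\,q(2h)>4\delta$, and $\xi^Th\ge-3\delta/2+2\delta$. ∎

For $i=1,\dots,n$, we define $u_i$, $h_i$, $\xi_i$ and a vector $U_i=(0,\dots,0,U_{ii},\dots,U_{in})^T$ as follows.

(i) *Back substitution.* Set $(u_i)_i=1$ and $(u_i)_l=0$ for $l>i$. For $k=i-1,\dots,1$, set

$$(u_i)_k=\operatorname{rd}\Big(-\frac1{U_{kk}}\sum_{l=k+1}^iU_{kl}(u_i)_l\Big).$$

(ii) *Sampling.* Run the line search along $u_i$, starting from the previous value of $|t_i|$. This gives the new $t_i$, the vector $h_i=t_iu_i$, and $\xi_i$ by (11).

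(iii) *Elimination.* Start with $\zeta=\xi_i$. For $k=1,\dots,i-1$, put $\ell_{ik}=\zeta_k/U_{kk}$ and replace $\zeta_l$ by $\operatorname{rd}(\zeta_l-\ell_{ik}U_{kl})$ for all $l>k$. Finally, set $U_{il}=\zeta_l$ for $l\ge i$.

Let $H$ be the upper triangular matrix with columns $h_i$. Put

$$G_{ij}=\frac{\xi_i^Th_j}{\delta},\qquad\tilde T(y)=\frac{H^TT(c+Hy)}{\delta},\qquad y^*=H^{-1}(z^*-c),\qquad R=2^{14n}.$$

For a matrix $A$, let $A_{[j]}$ be its leading $j\times j$ block.

**Lemma 4.4.** If the absolute constant $C_0$ is large enough, then all pivots $U_{ii}$ are nonzero and $2^{-O(L)}\le|t_i|\le2^{O(L)}$. The entries of $u_i,h_i,\xi_i,\zeta$ and $U_i$ are words. Moreover, for all $i$ and $j$,

$$\|G_{[j]}^{-1}\|_\infty\le2^{12n-9},\qquad\|y^*\|_\infty\le R,\qquad\|\tilde T(\pm e_i)\|_\infty\le2^{10}. \tag{12}$$

**Proof.** We prove by induction on $m$ that (i)–(iii) are well defined for $i\le m$ and that

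$$|G_{ij}|\le2^{-13n},\qquad i<j\le m. \tag{13}$$

The case $m=1$ is clear. Assume the statement for $m$.

Lemmas 4.2 and 4.3 give $|G_{ij}+G_{ji}|\le729$ and $G_{ii}\ge\frac14$. Hence $|G_{ij}|\le730$ for $i,j\le m$. By forward substitution, the lower triangular part of $G_{[j]}$, $j\le m$, has an inverse of $\infty$-norm at most $4\cdot2921^{n-1}\le2^{12n-10}$. By (13), the remaining part changes this bound by at most a factor of two. This is the first bound in (12) for $j\le m$.

The magnitude bounds $2^{O(L)}$ that follow are derived afresh from this bound and Lemma 4.3. Their exponents therefore depend on neither $m$ nor $C_0$.

Let $\Xi$ have rows $\xi_i^T$, $i\le m$. Since $\Xi_{[j]}H_{[j]}=\delta G_{[j]}$, we have $\|\Xi_{[j]}^{-1}\|\le2^{O(L)}$. Let $\hat\Xi$ have rows $\hat\xi_i^T$, where

$$\hat\xi_i=U_i+\sum_{k<i}\ell_{ik}U_k.$$

By (iii), $\|\hat\xi_i-\xi_i\|_\infty\le n2^{-p}$. For large $C_0$, therefore, $\|\hat\Xi\|$ and all $\|\hat\Xi_{[j]}^{-1}\|$ are at most $2^{O(L)}$.

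The numbers $\ell_{ik}$ and $U_{kl}$ form the exact LU factorization of $\hat\Xi$. In particular, $U_{mm}\ne0$ and

$$\ell_{ik}=\hat\Xi_{i,1:k}\,\hat\Xi_{[k]}^{-1}e_k,\qquad U_{kl}=\hat\Xi_{kl}-\hat\Xi_{k,1:k-1}\,\hat\Xi_{[k-1]}^{-1}\,\hat\Xi_{1:k-1,l}.$$

So these numbers, and the intermediate values of $\zeta$, are bounded by $2^{O(L)}$.

If $m<n$, then (i) gives $|U_k^Tu_{m+1}|\le|U_{kk}|2^{-p}$ for $k\le m$. Hence $|\hat\xi_i^Tu_{m+1}|\le2^{O(L)-p}$ for $i\le m$. The bound on $\hat\Xi_{[m]}^{-1}$ now yields $\|u_{m+1}\|\le2^{O(L)}$, and thus $|\xi_i^Tu_{m+1}|\le2^{O(L)-p}$. Since $|t_{m+1}|\le\|h_{m+1}\|$, we obtain

$$|G_{i,m+1}|\le2^{O(L)-p}\le2^{-13n}$$

for a large absolute $C_0$. This completes the induction.

The bounds on $t_i$ follow from Lemma 4.3 and $1\le\|u_i\|\le2^{O(L)}$. Also $\rho\ge2^{-O(L)}$ in (11), so all the listed entries are words.

By (10), the pair $(z^*-c,0)$ is $4^n$-balanced. Lemma 4.2 gives $\|Gy^*\|_\infty\le81\cdot4^n$, and so $\|y^*\|_\infty\le R$.

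Finally, $(\pm h_i,T(c\pm h_i))$ is 1-balanced. Lemma 4.2 gives $|\tilde T(\pm e_i)_j\pm G_{ji}|\le81$, which proves the last bound. ∎

The next lemma removes the need to store these matrices.

**Lemma 4.5.** Given $c,\delta,t_1,\dots,t_{i-1}$, the vector $u_i$ can be computed with $2^{O(n)}$ evaluations and $O(n)$ words. Given $c$, $\delta$ and all $t_i$, the same holds for the product of $H$ or $H^T$ with a vector of words.

**Proof.** We define a recursive routine $\mathrm{Entry}(i,r)$, $r\ge i$, that returns $U_{ir}$. It has three phases, and it obtains each needed $U_{kl}$, $k<i$, by calling $\mathrm{Entry}(k,l)$.

First it carries out (i). While computing $(u_i)_k$, it holds only components $k+1,\dots,i$ of $u_i$ and $O(1)$ further words.

Second, it computes $\xi_i$ from the stored $t_i$ by (11), using two evaluations and no recursive call. It discards $u_i$ and keeps only components $1,\dots,i-1$ and $r$ of $\xi_i$.

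Third, it carries out (iii) on these components, discarding $\zeta_k$ after step $k$. During step $k$ it holds components $k,\dots,i-1,r$ and $O(1)$ further words. The multiplier is represented by its numerator and denominator.

All operations are deterministic, so the routine reproduces $U_{ir}$ exactly.

A call at level $i$ that is waiting for a call at level $k$ holds $i-k+O(1)$ words. Along a chain of nested calls the levels strictly decrease, so these amounts sum to $O(n)$. The innermost call needs $O(n)$ more.

The number $E_i$ of evaluations at level $i$ satisfies

$$E_i\le2+\sum_{k<i}2(i-k+1)E_k.$$

Since $E_1=2$ and $\sum_{d\ge1}2(d+1)7^{-d}=13/18$, induction gives $E_i\le7^i$.

The first phase alone produces $u_i$. Products with $H$ and $H^T$ are formed one column at a time. ∎

PROJECTION STEPS. We next choose a new center, one coordinate at a time. Define the following powers of two:

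$$\eta_j=2^{-4j-1},\qquad r=2^{-30n}\eta_n,\qquad\gamma=r\eta_n/4,\qquad\alpha=2^{-31n}\gamma,\qquad N=\alpha^{-2}.$$

Note that $\theta/\delta\le\varepsilon^6\le\eta_n/2$. Start with $X_n=[-R,R]^n$, and do the following for $j=n,\dots,1$.

For each multiple $s$ of $\gamma$ in $[-R,R]$, let $Y=\{y\in X_j:y_j=s\}$. Let $y^1\in Y$ have its first $j-1$ components zero, and make $N$ steps

$$y^{l+1}=P_Y[y^l-\alpha d^l]. \tag{14}$$

Here $f^l$ is $\tilde T(y^l)$ with the components after the $j$th set to zero, and $\omega_l$ is the largest power of two with $\omega_l\le1$ and $\omega_l\|f^l\|\le1$. The vector $d^l$ is $\omega_lf^l$ rounded toward zero to multiples of $\alpha$. Accumulate

$$W(s)=\frac1N\sum_{l=1}^N\omega_l,\qquad b(s)=\frac1N\sum_{l=1}^N\omega_lf^l_j.$$

By updating two endpoints as $s$ varies, compute the interval

$$I_j=\{s'\in[-R,R]:\ b(s)(s'-s)\le\eta_jW(s)+\gamma\ \text{ for all these }s\}. \tag{15}$$

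Let $\bar y_j$ be a multiple of $\gamma$ nearest to its midpoint, and set $X_{j-1}=\{y\in X_j:y_j=\bar y_j\}$. At the end, $X_0=\{\bar y\}$.

**Lemma 4.6.** This construction is well defined and uses $2^{O(n)}$ evaluations and $O(n)$ words. Put $c'=c+H\bar y$ and $\kappa=2^{-27n}\eta_n$. Then both

$$c'-z^*\qquad\text{and}\qquad c'-c-(1-\kappa)(z^*-c)$$

are $4^n$-admissible at $(c',\delta/2)$. Moreover, $\|c'-z^*\|\le2^{17n}\sqrt{\delta/\varepsilon}$.

**Proof.** There are $2^{O(n)}$ steps (14). Their iterates are multiples of $\alpha^2$, and the endpoints in (15) are quotients of words. The cost bounds thus follow from Lemma 4.5.

Let $\tilde D=\{y:c+Hy\in D\}$, and define the convex sets

$$S_j=\{x\in X_j:\ \tilde T(y)^T(x-y)\le\eta_j\ \text{ for all }y\in X_j\cap\tilde D\}.$$

We show by downward induction that $S_j$ contains a $j$-dimensional ball of radius $4^jr$.

For $y\in X_n\cap\tilde D$, (9) and (12) give

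$$\tilde T(y)^T(y^*-y)\le\eta_n/2,$$

$$\tilde T(y)^T(\pm e_i-y)\le\tilde T(\pm e_i)^T(\pm e_i-y)+1\le2^{11}nR.$$

So $S_n$ contains $y^*$ and every point $(1-\kappa)y^*+\kappa x$ with $\|x\|_1\le1$. Since $\kappa/\sqrt n\ge4^nr$, the claim holds for $j=n$.

Assume the claim for $j\ge1$. For $x\in Y$, nonexpansivity gives

$$\|y^{l+1}-x\|^2\le\|y^l-x\|^2-2\alpha(d^l)^T(y^l-x)+\alpha^2.$$

Summing, and allowing for the rounding of $d^l$, we get

$$\frac1N\sum_l\omega_l(f^l)^T(y^l-x)\le2nR^2\alpha+\frac\alpha2+2nR\alpha\le\gamma.$$

Changing the $j$th coordinate of $x$ yields

$$\frac1N\sum_l\omega_l\tilde T(y^l)^T(y^l-x)\le\gamma+b(s)(s-x_j),\qquad\forall x\in X_j. \tag{16}$$

For $x\in S_j$ the left side is at least $-\eta_jW(s)$, so $x_j\in I_j$. Therefore $I_j$ is nonempty, and its length $d$ satisfies $d\ge2r\ge256\gamma$.

Let $s^-$ and $s^+$ be multiples of $\gamma$ nearest to the two quarter points of $I_j$. Each is at distance at least $d/5$ from both endpoints and from $\bar y_j$. Fix $s\in\{s^-,s^+\}$ and write $W=W(s)$. From (15) we get $|b(s)|d\le5(\eta_jW+\gamma)$. Hence

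$$\frac1N\sum_l\omega_l\tilde T(y^l)^T(y^l-x)\le5\eta_jW+6\gamma\qquad\text{for }x\in X_j\text{ with }x_j\in I_j. \tag{17}$$

We need a lower bound for $W$. If $x^0$ is the center of the ball in $S_j$, then

$$r\|f^l\|\le\eta_j+\tilde T(y^l)^T(y^l-x^0).$$

Also $\omega_l(1+\|f^l\|)\ge\frac12$. Multiplying the displayed inequality by $\omega_l$, averaging and using (17), we obtain $r(\frac12-W)\le6\eta_jW+6\gamma$. Thus $W\ge r/4$ and $\gamma\le\eta_jW$.

With the convex weights $\pi_l=\omega_l/(NW)$, inequality (17) becomes

$$\sum_l\pi_l\tilde T(y^l)^T(y^l-x)\le11\eta_j\qquad\text{for }x\in X_j\text{ with }x_j\in I_j. \tag{18}$$

Let $y^\pm=\sum_l\pi_ly^l$ be the averages for $s=s^\pm$. By (9) and (18),

$$\tilde T(y)^T(y^\pm-y)\le12\eta_j\le\eta_{j-1},\qquad\forall y\in X_{j-1}\cap\tilde D.$$

Every $x\in S_j$ has $|x_j-\bar y_j|\le3d/5$. So there is $\hat y\in[y^-,y^+]$, depending only on $x_j$, such that $\frac14x+\frac34\hat y$ has $j$th coordinate $\bar y_j$. It follows that

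$$\tfrac14x+\tfrac34\hat y\in S_{j-1}. \tag{19}$$

Applying (19) to the central section $\{x_j=x^0_j\}$ of the ball completes the induction.

Now take any $x\in S_n$ and apply (19) successively for $j=n,\dots,1$. Inequality (18) holds at $\bar y$ for every $j$. We thus obtain evaluated points $y^l$, from all $n$ stages, and weights $\pi'_l\ge0$ of total $1-4^{-n}$ such that

$$\bar y=4^{-n}x+\sum_l\pi_l'y^l,\qquad\sum_l\pi_l'\tilde T(y^l)^T(y^l-\bar y)\le11\eta_1\le\tfrac12.$$

Consequently

$$H(\bar y-x)=4^n\sum_l\pi'_l\,(c+Hy^l-c')$$

is $4^n$-admissible at $(c',\delta/2)$. The choices $x=y^*$ and $x=(1-\kappa)y^*$ give the two stated vectors.

Finally, $\|c'-z^*\|\le2nR\max_i\|h_i\|\le2^{17n}\sqrt{\delta/\varepsilon}$ by Lemma 4.3. ∎

THE COST OF THE LINE SEARCHES. A single line search may need on the order of $L$ evaluations. The next lemma shows that this cannot happen in every cycle.

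**Lemma 4.7.** Let $t_i$ and $t_i'$ be the step lengths of two consecutive cycles, both satisfying (10). Then

$$\prod_{i\le j}|t_i/t_i'|\le2^{O(n^2)},\qquad j=1,\dots,n.$$

**Proof.** Primes refer to the second cycle, and all weights are taken at $(c',\delta')$, where $\delta'=\delta/2$. Adding $(1-\kappa)(z^*-c')$ to the second vector of Lemma 4.6 gives $\kappa(c'-c)$. So $c'-c$ is $2^{O(n)}$-admissible.

By (12) and $\|\bar y\|_\infty\le R$, the pairs $(c\pm h_i-c',T(c\pm h_i))$ have weight $2^{O(n)}$. They are $2^{O(n)}$-balanced, since

$$-(c\pm h_i-c')=2(c'-c)+(c\mp h_i-c').$$

Apply Lemma 4.2 to each of them and to $(h'_l,\xi'_l)$, and subtract the two results. With $v_i=\frac12(T(c+h_i)-T(c-h_i))$, this gives

$$|(\xi_l')^Th_i+v_i^Th_l'|\le2^{O(n)}\delta'. \tag{20}$$

Put $Z=(H'_{[j]})^{-1}H_{[j]}$ and $A=(v_i^Th_l/\delta')_{i,l\le j}$. By (12), the entries of $A$ are at most $2^{11}$ in absolute value. In matrix form, (20) says

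$$\|G'_{[j]}Z+(AZ^{-1})^T\|\le2^{O(n)}.$$

By (6) and (12), there is $\Gamma$ with $1\le\Gamma\le2^{O(n)}$ such that

$$\sigma_k(Z)\le\Gamma\big(1+\sigma_k(Z^{-1})\big)=\Gamma\big(1+1/\sigma_{j+1-k}(Z)\big).$$

Use this for both $k$ and $j+1-k$. The product $\Pi=\sigma_k(Z)\sigma_{j+1-k}(Z)$ then satisfies $\Pi\le\Gamma(1+\sqrt\Pi)$, so $\Pi\le4\Gamma^2$. Hence $|\det Z|\le(2\Gamma)^j$. Since $Z$ is triangular with diagonal entries $t_i/t'_i$, the proof is complete. ∎

**Theorem 4.8.** Let $F$ be monotone on $\Omega$ and let $z^*$ satisfy $(*)$. Then Procedure 4.1 has property (P), with $z^*$ in place of $J(a,\varepsilon)$.

**Proof.** Initially $\|c-z^*\|\le2$, so $\|c-z^*\|_1\le4^n$. Also $\|T(c\pm e_i)\|\le4\lambda=\delta$, so the vectors $\pm e_i$ are 1-admissible. This proves (10) for the first cycle, and Lemma 4.6 carries it to each later one.

There are $O(L)$ cycles. After the last,

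$$\|c-z^*\|\le2^{17n}\varepsilon^{18}\le\varepsilon.$$

If $\|F\|\le1/\varepsilon$ on $\Omega\cap B$, then $D=\mathbb R^n$ and no abort occurs.

All increments $H\bar y$ lie on one fixed grid of mesh $2^{-O(L)}$. Together with (10), this shows that $c-w$ always consists of words. The trial steps of the line searches stay between $2^{-O(L)}$ and $2^{O(L)}$ in absolute value. By Lemmas 4.4–4.6, the storage is $O(n)$ words.

Apart from the line searches, each cycle makes $2^{O(n)}$ evaluations. During a line search we keep the one vector $u_i$. The search then costs $O(1)$ evaluations plus a constant times the change in $\log_2|t_i|$.

Put $V_j=\sum_{i\le j}\log_2|t_i|$. By Lemma 4.4, $|V_j|=O(nL)$. By Lemma 4.7, $V_j$ decreases by at most $O(n^2)$ from one cycle to the next. Its total variation over all cycles is therefore $O(n^2L)$, and the same holds for $\log_2|t_j|=V_j-V_{j-1}$.

The line searches of the first cycle, or of a cycle interrupted by an abort, cost $O(nL)$. All line searches together thus cost $O(n^3L)$ evaluations. The total is $2^{O(n)}L$. ∎

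## 5. COMPLEXITY RESULTS

The threshold $\bar\varepsilon$ in Theorem 3.3 only reflects the unknown scales of the problem. For a normalized problem, one call of the procedure suffices.

**Theorem 5.1.** Let $\varepsilon=2^{-L}$ with an integer $L\ge n$.

(a) Let $F$ be continuous and monotone on $\Omega$, with $0\in\Omega$ and $\operatorname{dist}(0,\Omega^*)<1$. Suppose that $\|F(x)\|\le1/\varepsilon$ for $x\in\Omega$ with $\|x\|\le1$. Then an $\varepsilon$-solution can be found with $2^{O(n)}L$ evaluations and $O(nL)$ bits.

(b) Let $f$ be convex on the unit ball, with a deterministic oracle returning subgradients of norm at most one. Then a point with $f(x)-\min f\le2\varepsilon$ can be found with $2^{O(n)}L$ oracle calls and $O(nL)$ bits.

**Proof.** Call Procedure 4.1 with $w=0$ and take $x=P_\Omega[w^+]$.

In case (a), Lemma 3.1 gives $\|J(0,\varepsilon)\|\le\operatorname{dist}(0,\Omega^*)<1$. Its second assertion shows that $x$ is an $\varepsilon$-solution.

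In case (b), let $\Omega$ be the unit ball and let $F$ be the oracle, which is monotone. The function $f$ is 1-Lipschitz. The minimizer $z^*$ of $f+\frac\varepsilon2\|\cdot\|^2$ satisfies $(*)$, and $f(z^*)\le\min f+\varepsilon/2$. By Theorem 4.8, $\|x-z^*\|\le\varepsilon$, which proves the claim. ∎

Table 1 compares (b) with earlier bounds. At optimal storage, the exponent of $L$ falls from $n$ to one. The bound improves on that of the subgradient method once $L$ exceeds a constant multiple of $n$. For (4) with $m=n$, this happens once $L$ exceeds a constant multiple of $n\log n$.

*Table 1. Lipschitz convex minimization to accuracy $2^{-L}$, $L\ge n$.*

| Method | Bits | Oracle calls |
|---|---|---|
| Subgradient method [11] | $O(nL)$ | $O(4^L)$ |
| Cutting planes, (4) with $m=1$ | $O(n^2L)$ | $O(nL)$ |
| Recursive cutting planes, (4) with $m=n$ | $O(nL)$ | $O((CL)^n)$ |
| Procedure 4.1 | $O(nL)$ | $2^{O(n)}L$ |

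For completeness, we record the standard arguments showing that neither the storage nor the dependence on $L$ can be reduced in order.

**Proposition 5.2.** Consider a deterministic method that finds an $\varepsilon$-solution of every problem in Theorem 5.1(a), and whose answer is determined by $\Omega$ and its final memory state. It needs at least $(4\varepsilon)^{-n}$ memory states and, in the worst case, at least $\log_2(1/(6\varepsilon))$ evaluations of $F$.

**Proof.** Take $\Omega=\mathbb R^n$. For $F(x)=x-b$ with $\|b\|\le\frac12$, every $\varepsilon$-solution lies within $2\varepsilon$ of $b$. Comparing volumes gives the first bound.

For the second, take

$$F(x)=\max\{-1,\min\{1,(x_1-b)/\varepsilon\}\}\,e_1,\qquad|b|\le\tfrac12.$$

Answer each query with $\pm e_1$ so as to keep the longer part of the current interval for $b$. After $N$ queries this interval has length at least $2^{-N}$. Every $b$ in it at distance at least $\varepsilon$ from its ends is consistent with the answers. An $\varepsilon$-solution satisfies $|x_1-b|\le2\varepsilon$, so $2^{-N}\le6\varepsilon$. ∎

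## 6. CONCLUSIONS

For solvable continuous monotone problems, a projection method with recomputed conjugate directions converges globally and reduces the accuracy measure of Section 2 at a linear rate. It needs only the storage of a fixed number of vectors at a precision proportional to the number of correct digits.

The base in the factor $2^{O(n)}$ is large. We have not tested the method numerically and make no claim of practical efficiency. Two questions remain open: whether this factor can be made subexponential at the same storage, and whether a linear rate is possible at this storage under condition (2) alone.
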